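# A short proof of the extreme value limit for nonparametric regression with partially missing covariates

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai, Gu, Wang and Wang (2020) found the limiting distribution of the maximal deviation of a weighted local linear estimator when covariates are missing at random. We give a short proof of their theorem. The weighted errors are embedded in one Brownian motion, in the order of their covariates. A single application of Doob's inequality then controls both the clock of the embedding and the auxiliary kernel sums. No bivariate strong approximation, truncation, or conditioning on the number of complete cases is needed. Four moments suffice, and smaller bandwidths are allowed. Two conditions used implicitly in the original proof are made explicit, one of them in a much weaker form. The theorem fails if either is dropped.

*Key words and phrases:* Maximal deviation, Missing at random, Simultaneous confidence band, Skorokhod embedding.

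## 1. Introduction

A simultaneous confidence band (SCB) allows one to judge the shape of a whole curve at a prescribed error level. For kernel estimators, its width is traditionally taken from the limit law of the maximal deviation; see Bickel and Rosenblatt (1973) for densities, and Johnston (1982) and Härdle (1989) for regression.

Consider independent and identically distributed (i.i.d.) observations from the model

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad \operatorname{var}(\varepsilon\mid X)=\sigma^2(X),\tag{1}$$

where $X$ takes values in $[a,b]$. The extremes of stationary Gaussian processes are classical, so the work lies in approximating the standardized estimation error by such a process, uniformly to within $o_p(\log^{-1/2}n)$.

Johnston (1982) and Härdle (1989) did this with the strong approximation of the bivariate empirical process due to Tusnády (1977). Eubank and Speckman (1993) used partial sum approximations for a fixed design, and Liu and Wu (2010) treated time series. General couplings were developed by Chernozhukov et al. (2014) and Cattaneo and Yu (2024). For additive models, Kim and Choi (2026) condition on the covariates, pass to a weighted sum of normal variables, and compare that sum with a stationary process. They assume more than four moments and a differentiable variance function.

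Missing data add an obstacle, because an inverse probability weighted variable has an atom at zero. For missing responses, Al-Sharadqah and Mojirsheibani (2018) removed the atom by adding artificial noise. For missing covariates, Cai et al. (2020) conditioned on the number of complete cases. Their proof then uses the Rosenblatt transformation, Tusnády's theorem, a chain of six processes, truncation and a tightness argument, together with five supplementary lemmas.

In this paper we replace these steps by three short lemmas. The Skorokhod embedding is unaffected by atoms. Its error, of order $n^{-1/4}\log^{1/2}n$, is crude but small enough for every bandwidth in the theorem. We arrange it so that the covariates and waiting times form an i.i.d. sample, which makes its clock an average of the same kind as those in the estimator. Apart from textbook probability, we quote only the stationary Gaussian limit, which the original proof also quotes.

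The individual ideas are old. Embedding errors in the order of their covariates is due to Bhattacharya (1974), who used it to prove weak convergence. Our Lemma A.2 is a version of his argument with a rate. Bounding kernel sums through integration by parts goes back to Nadaraya (1965), and Bickel and Rosenblatt (1973) combined it with an embedding of similar accuracy for densities. Neumann and Kreiss (1998) used Skorokhod embedding to justify bootstrap bands in autoregression. Our contribution is the economical combination of these ideas, and a counterexample to the theorem as literally printed.

Section 2 states the results and compares the assumptions with the original ones. Section 3 concludes. All proofs are in the Appendix.

## 2. Main Results

### 2.1 The limit law and the SCB

Let $(X_i,Y_i,\delta_i)$, $1\le i\le n$, be i.i.d., where $\delta_i=1$ if $X_i$ is observed and $\delta_i=0$ otherwise. Missingness is at random:
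$$P(\delta_i=1\mid X_i,Y_i)=\pi(Y_i)=\pi(Y_i,\theta).$$
For an estimator $\hat\theta$, a kernel $K$ and a bandwidth $h$, put
$$w_i=\frac{\delta_i}{\pi(Y_i)},\qquad \hat w_i=\frac{\delta_i}{\pi(Y_i,\hat\theta)},\qquad v_i=\frac{X_i-x}{h}.$$
The estimator $\hat m(x,\pi)$ is the intercept $\beta_0$ in the minimizer of
$$\sum_{i=1}^n w_i\{Y_i-\beta_0-\beta_1(X_i-x)\}^2K(v_i).$$
It is set to zero if the minimizer is not unique. Using $\hat w_i$ in place of $w_i$ gives $\hat m(x,\hat\pi)$.

Fix $[a_0,b_0]\subset(a,b)$. Let $f_X$ be the density of $X$, and let $f_{X,\varepsilon\mid\delta=1}$ be that of $(X,\varepsilon)$ given $\delta=1$. In the notation of Cai et al. (2020), set $r_n=n^{-1}\sum_i\delta_i$ and
$$\lambda(K)=\int_{-1}^1K^2,\qquad C(K)=\frac1{\lambda(K)}\int_{-1}^1(K')^2,$$
$$s(x)=\int\frac{e^2f_{X,\varepsilon\mid\delta=1}(x,e)}{\pi^2(m(x)+e)}\,de,\qquad d(x)=\frac{\lambda(K)s(x)}{f_X^2(x)},$$
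$$a_h=\Big(2\log\frac{b_0-a_0}{h}\Big)^{1/2},\qquad b_h=a_h+\frac1{2a_h}\log\frac{C(K)}{4\pi^2}.$$
In the last formula $\pi$ is the usual constant. We write $l_n\ll l_n'$ for $l_n/l_n'\to0$, and make the following assumptions.

(A1) *The function $m$ is in $C^{(2)}[a,b]$, the pair $(X,\varepsilon)$ has a density $f_{X,\varepsilon}$, and $f_X\in C^{(1)}[a,b]$ is positive on $(a,b)$.*

(A2) *On $[a,b]$, $\sigma^2$ is bounded and $s$ is bounded away from zero. Moreover, $E\varepsilon^4<\infty$.*

(A3) *The kernel $K\in C^{(1)}[-1,1]$ is a symmetric probability density that vanishes outside $(-1,1)$.*

(A4) *One has $\pi(y)\ge c_\pi>0$. For statements involving $\hat\pi$, the derivative $\partial\pi/\partial\theta$ is bounded and $\hat\theta-\theta=O_p(n^{-1/2})$.*

(A5) *One has $n^{-1/2}\log^2n\ll h\ll(n\log n)^{-1/5}$.*

(A6) *One has $\omega_n:=\sup\{|s(y)-s(x)|:x\in[a_0,b_0],\ |y-x|\le h\}\ll1/\log n$.*

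These assumptions are discussed in Section 2.2. The symbols $U_p$ and $u_p$ stand for $O_p$ and $o_p$ uniformly in $x\in[a_0,b_0]$. Define
$$\xi_i=w_i\varepsilon_i,\qquad K_l(v)=v^lK(v),\qquad \zeta_{n,l}(x)=(nh)^{-1/2}\sum_{i=1}^nK_l(v_i)\xi_i.$$

**Theorem 1.** *Under (A1)–(A5),*
$$(nh)^{1/2}f_X(x)\{\hat m(x,\pi)-m(x)\}=\zeta_{n,0}(x)+u_p(\log^{-1/2}n)=U_p(\log^{1/2}n),\tag{2}$$
$$\hat m(x,\hat\pi)-\hat m(x,\pi)=U_p(n^{-1/2}).\tag{3}$$

Relation (3) is the oracle property in Theorem 3 of Cai et al. (2020). The next statement is their main result, namely their Theorems 2 and 4.

**Theorem 2.** *Under (A1)–(A6), for every $t\in\mathbb R$,*
$$P\left\{a_h\left[\sup_{x\in[a_0,b_0]}\frac{(nh)^{1/2}|\hat m(x,\pi)-m(x)|}{r_n^{1/2}d^{1/2}(x)}-b_h\right]\le t\right\}\to\exp(-2e^{-t}).\tag{4}$$
*The same holds with $\hat m(x,\hat\pi)$ in place of $\hat m(x,\pi)$.*

For a feasible band, let $\hat\varepsilon_i=Y_i-\hat m(X_i,\hat\pi)$. Take a possibly data-driven bandwidth $h_f$ of exact order $n^{-1/5}$ in probability, and put
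$$\hat f_X(x)=\frac1{nh_f}\sum_{i=1}^n\hat w_iK\Big(\frac{X_i-x}{h_f}\Big),\qquad \hat d_n(x)=\frac{1}{r_n\hat f_X^2(x)\,nh}\sum_{i=1}^nK^2(v_i)\hat w_i^2\hat\varepsilon_i^2 .$$

**Corollary 1.** *Assume (A1)–(A6). Let $\alpha\in(0,1)$ and $q_\alpha=-\log\{-\frac12\log(1-\alpha)\}$. With probability tending to $1-\alpha$, the band*
$$\hat m(x,\hat\pi)\pm(nh)^{-1/2}r_n^{1/2}\hat d_n^{1/2}(x)\,(b_h+q_\alpha/a_h)$$
*contains $m(x)$ for all $x\in[a_0,b_0]$.*

### 2.2 Comparison with the original assumptions

Assumptions (A1), (A2), (A4) and (A5) follow from those of Cai et al. (2020), who also take $\hat\theta$ to be root-$n$ consistent. They further require:

- bounded conditional moments of some order above six;
- $h\gg n^{-1/3}\log n$;
- a bounded second derivative of $\pi(y)$;
- a continuous derivative $\partial f_{X,\varepsilon}/\partial x$.

Two of our conditions are not spelled out in their list, but both are used in their proof.

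The first is $K(\pm1)=0$, which is how we read their support condition. The integration by parts in their Lemma A.1(c) has no boundary terms. Kernels that jump at $\pm1$ need a different centering (Bickel and Rosenblatt (1973), Theorem 3.1), and for the uniform kernel $b_h$ is not even defined.

The second is (A6). The proof of their Lemma A.1(c) takes $s_n^{1/2}$ to be Lipschitz uniformly in $n$, where $s_n=s+O(h^2)$ is a truncated version of $s$. This gives $\omega_n=O(h)$, which is much stronger than (A6).

Their printed assumptions imply (A6) as soon as $|\partial f_{X,\varepsilon}(x,e)/\partial x|\le C(1+|e|)^q$ for some $q\ge0$. Indeed, splitting the integral for $s$ at $|e|=\kappa\ge1$ gives $\omega_n=O(h\kappa^{q+3}+\kappa^{-4})$, and one takes $\kappa=h^{-1/(q+4)}$. Mere continuity of the derivative is not enough, so no proof can avoid some condition of this kind.

**Theorem 3.** *There is a model satisfying all the printed assumptions of Cai et al. (2020), with $f_{X,\varepsilon}$ infinitely differentiable and $K(\pm1)=0$, for which (4) is false.*

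Theorem 3 plays no part in the proofs of the other results.

## 3. Concluding Remarks

The Gaussian approximation uses the missingness mechanism only through $E(\xi\mid X)=0$, the conditional variance of $\xi$, and $E\xi^4<\infty$. It therefore applies to other weighting schemes with the same properties. Its brevity depends on the ordering of the real line, and it does not cover multivariate covariates. Theorem 3 concerns the normalization by $d(x)$. We do not claim that (A6) is needed for the studentized band of Corollary 1.

## Appendix

Assumptions (A1)–(A5) are in force, $C$ denotes a generic constant, and $n$ is so large that $[a_0-h,b_0+h]\subset(a,b)$. By (A5), $a_h$ is of exact order $\log^{1/2}n$. Besides Doob's inequality and standard properties of Brownian motion, we use two classical facts.

**(F1)** (Skorokhod embedding of one variable; Kallenberg (2002), Lemmas 14.4 and 14.5.) *To each law $\nu$ on $\mathbb R$ with mean zero one can assign, measurably in $\nu$, a law $\tilde\nu$ on $(-\infty,0]\times[0,\infty)$ with the following property. Let $(A,A')\sim\tilde\nu$ be independent of a Brownian motion $B$, and let $\tau$ be the first time $B$ hits $\{A,A'\}$. Then $B(\tau)\sim\nu$, $E\tau=\int z^2d\nu$ and $E\tau^2\le4\int z^4d\nu$.*

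**(F2)** (Bickel and Rosenblatt (1973), Theorem A1 and its corollary; see also Leadbetter et al. (1983), Chapters 8 and 11.) *Let $\Gamma$ be a continuous, centered, stationary Gaussian process. Suppose that its covariance function has compact support and equals $1-cv^2/2+o(v^2)$ as $v\to0$, with $c>0$. Then, with $\ell=(2\log T)^{1/2}$ and $T\to\infty$,*
$$P\Big\{\ell\Big(\sup_{[0,T]}|\Gamma|-\ell\Big)-\tfrac12\log\frac{c}{4\pi^2}\le t\Big\}\to\exp(-2e^{-t}).$$

For a bounded function $F$ on $[a,b]$, let $\|F\|_\infty$ be its supremum norm and $\operatorname{osc}_xF$ its oscillation on $[x-h,x+h]$. For $H\in\{K_0,K_1,K_2,K^2\}$, define
$$H[F](x)=-\int_{-1}^1H'(v)F(x+hv)\,dv.$$
Since $H(\pm1)=0$,
$$|H[F](x)|\le C\operatorname{osc}_xF,\qquad\text{and}\qquad H[F](x)=\sum_ic_iH(v_i)\ \text{ if }\ F(y)=\sum_ic_iI(X_i\le y).\tag{A.1}$$

### A.1 Limiting extreme value distribution of $\zeta_{n,0}(x)$

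Three lemmas lead to Theorem A.1 below.

**Lemma A.1.** *Let $(X_i,Z_i)$ be i.i.d. with a fixed law and $EZ_1^2<\infty$, and let $F_n(y)=n^{-1}\sum_iZ_iI(X_i\le y)$. Then $\|F_n-EF_n\|_\infty=O_p(n^{-1/2})$. Consequently, with $q(y)=E(Z_1\mid X_1=y)f_X(y)$,*
$$\frac1{nh}\sum_{i=1}^nH(v_i)Z_i=\int H(v)q(x+hv)\,dv+U_p(n^{-1/2}h^{-1}).\tag{A.2}$$

**Proof of Lemma A.1.** Let $F_n^*$ be an independent copy of $F_n$, and let $e_1,\dots,e_n$ be independent random signs. By Jensen's inequality and symmetry,
$$E\|F_n-EF_n\|_\infty\le E\|F_n-F_n^*\|_\infty\le\frac2n\,E\sup_y\Big|\sum_ie_iZ_iI(X_i\le y)\Big|.$$
Given the data, the sums on the right are partial sums of independent centered variables, taken in order of increasing $X_i$. By Doob's inequality, their maximum modulus has conditional second moment at most $4\sum_iZ_i^2$. The right side is therefore at most $4(EZ_1^2/n)^{1/2}$.

By (A.1), the remainder in (A.2) equals $h^{-1}H[F_n-EF_n](x)$, which is bounded by $Ch^{-1}\|F_n-EF_n\|_\infty$. ∎

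Let $p=P(\delta=1)$ and $g=ps$. We have $E(w_i\mid X_i,Y_i)=1$ and $pf_{X,\varepsilon\mid\delta=1}(x,e)=\pi(m(x)+e)f_{X,\varepsilon}(x,e)$. Hence
$$E(\xi\mid X)=0,\qquad E(\xi^2\mid X=x)f_X(x)=g(x),\qquad E\xi^4<\infty.\tag{A.3}$$
The function $g$ is bounded away from zero, and $g\le\sigma^2f_X/c_\pi\le C$ almost everywhere. Put
$$S_n(y)=n^{-1/2}\sum_{i=1}^n\xi_iI(X_i\le y),\qquad V(y)=\int_a^yg.$$

**Lemma A.2.** *For each $n$, one can construct a copy of $(X_i,\xi_i)_{i\le n}$ and a Brownian motion $B$ such that $G=B\circ V$ satisfies*
$$\|S_n-G\|_\infty=O_p(n^{-1/4}\log^{1/2}n).$$

**Proof of Lemma A.2.** Let $\nu_x$ be the law of $\xi$ given $X=x$. Take i.i.d. triples $(X_i,A_i,A_i')$ in which $X_i$ has density $f_X$ and, given $X_i$, $(A_i,A_i')\sim\tilde\nu_{X_i}$. Let $B$ be an independent Brownian motion.

Starting at time zero, give the indices consecutive turns in order of increasing $X_i$. In the turn of $i$, run $B$ until its increment since the start of that turn equals $n^{-1/2}A_i$ or $n^{-1/2}A_i'$. Call this increment $n^{-1/2}\xi_i$, and call the time taken $\tau_i/n$. By construction,
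$$S_n(y)=B(T_n(y)),\qquad T_n(y)=n^{-1}\sum_{i=1}^n\tau_iI(X_i\le y).$$

Given all the triples, the order of the turns is fixed. By the strong Markov property and scaling, the pairs $(\xi_i,\tau_i)$ are then independent. The $i$th pair is distributed as the place and time at which a Brownian motion first hits $\{A_i,A_i'\}$. This law depends only on the $i$th triple, and not on the rank of $X_i$.

Thus the $(X_i,\xi_i,\tau_i)$ are i.i.d. with a law free of $n$. By (F1), $(X_i,\xi_i)$ has the required law, $E(\tau_i\mid X_i)=E(\xi_i^2\mid X_i)$, and $E\tau_i^2\le4E\xi^4$. So $ET_n=V$ by (A.3), and Lemma A.1 gives $\|T_n-V\|_\infty=O_p(n^{-1/2})$.

By Lévy's theorem, the modulus of continuity of $B$ on $[0,V(b)+1]$ is almost surely $O(\{\eta\log(1/\eta)\}^{1/2})$ as $\eta\to0$. The lemma follows. ∎

The process $G$ is continuous, centered and Gaussian, with independent increments and variance function $V$. Hence the Wiener integral $W(y)=\int_a^yg^{-1/2}dG$ is a standard Brownian motion started at time $a$, and $dG=g^{1/2}dW$.

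**Lemma A.3.** *One has*
$$\operatorname{osc}_xG=U_p\{(h\log n)^{1/2}\},\qquad \operatorname{osc}_x\{G-g^{1/2}(x)W\}=U_p\{\omega_n(h\log n)^{1/2}\}.$$

**Proof of Lemma A.3.** Let $\phi$ be deterministic, and let $J$ be an interval with $\int_J\phi^2\le\gamma^2$. The process $\int\phi\,dW$ is a time-changed Brownian motion. By the reflection principle, its oscillation on $J$ exceeds $2\gamma(2\log n)^{1/2}$ with probability at most $2/n$.

Choose points $a_0=x_0<\dots<x_N=b_0$ with gaps at most $h$ and $N=O(1/h)=o(n)$. Let $J_j=[x_j-h,x_{j+1}+h]$. On $J_j$ we have $|g^{1/2}-g^{1/2}(x_j)|\le C\omega_n$.

Apply the preceding bound on each $J_j$ with $\phi=1$, $\phi=g^{1/2}$ and $\phi=g^{1/2}-g^{1/2}(x_j)$. With probability at least $1-6N/n$, the following hold for all $j$:

- the oscillations of $W$ and $G$ on $J_j$ are at most $C(h\log n)^{1/2}$;
- the oscillation of $G-g^{1/2}(x_j)W$ on $J_j$ is at most $C\omega_n(h\log n)^{1/2}$.

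If $x\in[x_j,x_{j+1}]$, then $[x-h,x+h]\subset J_j$ and $|g^{1/2}(x)-g^{1/2}(x_j)|\le C\omega_n$. Both claims follow. ∎

**Theorem A.1.** *One has $\zeta_{n,l}(x)=U_p(\log^{1/2}n)$ for $l=0,1$. If (A6) also holds, then*
$$P\Big\{a_h\Big[\sup_{x\in[a_0,b_0]}\frac{|\zeta_{n,0}(x)|}{\{\lambda(K)g(x)\}^{1/2}}-b_h\Big]\le t\Big\}\to\exp(-2e^{-t}).$$

**Proof of Theorem A.1.** Both claims concern only the law of $(X_i,\xi_i)_{i\le n}$, so we may use the copy in Lemma A.2. Assumption (A5) gives $n^{-1/4}h^{-1/2}\ll1/\log n$. Hence (A.1) and Lemma A.2 yield
$$\zeta_{n,l}(x)=h^{-1/2}K_l[S_n](x)=h^{-1/2}K_l[G](x)+u_p(\log^{-1/2}n).$$
The first bound of Lemma A.3 now proves the first claim. The second bound and (A6) give
$$\frac{\zeta_{n,0}(x)}{\{\lambda(K)g(x)\}^{1/2}}=\frac{K[W](x)}{\{\lambda(K)h\}^{1/2}}+u_p(\log^{-1/2}n).\tag{A.4}$$

Integration by parts shows that $K[W](x)=\int K\{(y-x)/h\}\,dW(y)$. Write $x=a_0+hv$, where $0\le v\le T=(b_0-a_0)/h$. As a function of $v$, the leading term in (A.4) is a continuous, centered, stationary Gaussian process with the compactly supported covariance
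$$R(v)=\frac1{\lambda(K)}\int K(z)K(z+v)\,dz.$$
Since $K$ is Lipschitz on $\mathbb R$, dominated convergence gives
$$1-R(v)=\frac1{2\lambda(K)}\int\{K(z+v)-K(z)\}^2dz=\tfrac12C(K)v^2+o(v^2).$$
Thus (F2) applies with $c=C(K)$ and $\ell=a_h$. The remainder in (A.4) is $u_p(1/a_h)$, so Slutsky's theorem finishes the proof. ∎

### A.2 Proofs of the results in Section 2

**Proof of Theorem 1.** Define
$$L_l=\frac1{nh}\sum_iw_iK_l(v_i),\qquad M_l=\frac1{nh}\sum_iw_iK_l(v_i)\{Y_i-m(x)-m'(x)(X_i-x)\}.$$
Let $\rho_n=h+n^{-1/2}h^{-1}$, which is $o(\log^{-2}n)$. Let $\mu_l=\int K_l$, so that $\mu_0=1$, $\mu_1=0$ and $\mu_2>0$. Applying (A.2) with $Z_i=w_i$ and with $Z_i=1+\varepsilon_i^2$ gives
$$L_l=\mu_lf_X(x)+U_p(\rho_n)\quad(l=0,1,2),\qquad Q:=\frac1{nh}\sum_iK(v_i)(1+\varepsilon_i^2)=U_p(1).\tag{A.5}$$
With probability tending to one, the normal equations are therefore nonsingular for all $x\in[a_0,b_0]$, and
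$$\hat m(x,\pi)-m(x)=\frac{L_2M_0-L_1M_1}{L_0L_2-L_1^2}=\frac{M_0}{f_X(x)}+U_p(\rho_n)(|M_0|+|M_1|).\tag{A.6}$$

When $|v_i|\le1$, the expression in braces in $M_l$ differs from $\varepsilon_i$ by at most $Ch^2$. Also $|K_l|\le K$, $w_i\le1/c_\pi$ and $nh^5\ll1/\log n$. So, for $l=0,1$,
$$|(nh)^{1/2}M_l-\zeta_{n,l}(x)|\le C(nh^5)^{1/2}Q=u_p(\log^{-1/2}n).$$
By Theorem A.1, $(nh)^{1/2}M_l=U_p(\log^{1/2}n)$. Substitution in (A.6) proves (2).

By (A4) and the mean value theorem, $\max_i|\hat w_i-w_i|=O_p(n^{-1/2})$. Replacing $w_i$ by $\hat w_i$ thus changes each of $L_0,L_1,L_2,M_0,M_1$ by at most $O_p(n^{-1/2})Q$. Under either set of weights, this vector converges uniformly in probability to $(f_X(x),0,\mu_2f_X(x),0,0)$. The ratio in (A.6) has a bounded gradient near the compact set of these limits, which proves (3). ∎

**Proof of Theorem 2.** We have $d=\lambda(K)g/(pf_X^2)$ and $r_n=p+O_p(n^{-1/2})$. Hence (2) gives
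$$\frac{(nh)^{1/2}\{\hat m(x,\pi)-m(x)\}}{r_n^{1/2}d^{1/2}(x)}=\frac{\zeta_{n,0}(x)}{\{\lambda(K)g(x)\}^{1/2}}+u_p(1/a_h).$$
By (3), replacing $\pi$ by $\hat\pi$ changes the left side by $U_p(h^{1/2})=u_p(1/a_h)$. Both assertions follow from Theorem A.1. ∎

**Proof of Corollary 1.** Theorem 1 does not use (A6), so it holds on a slightly larger interval. Uniformly over those $i$ with $X_i\in[a_0-h,b_0+h]$, it gives
$$\hat\varepsilon_i-\varepsilon_i=O_p\{(nh)^{-1/2}\log^{1/2}n\}=O_p(\rho_n).$$
Hence $|\hat w_i^2\hat\varepsilon_i^2-\xi_i^2|\le O_p(\rho_n)(1+\varepsilon_i^2)$ for these $i$. Using the bound on $Q$, and then (A.2) with $Z_i=\xi_i^2$, we obtain
$$r_n\hat f_X^2(x)\hat d_n(x)=\frac1{nh}\sum_iK^2(v_i)\xi_i^2+U_p(\rho_n)=\lambda(K)g(x)+U_p(\rho_n+\omega_n).$$

The last bound in the proof of Lemma A.1 holds for all bandwidths at once. The treatment of $L_0$ therefore applies with $h_f$, and gives $\hat f_X=f_X+U_p(n^{-1/5})$.

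It follows that $\hat d_n/d=1+u_p(1/\log n)$. The supremum in Theorem 2 is $O_p(\log^{1/2}n)$, so replacing $d$ by $\hat d_n$ changes it by $o_p(1/a_h)$. Now take $t=q_\alpha$. ∎

**Proof of Theorem 3.** We give $s$ dips that are too narrow for the sample to detect. Take $[a,b]=[0,1]$, $m\equiv0$, $\pi\equiv1$, $h=n^{-1/4}$ and any kernel satisfying (A3). Let $\varphi$ be the standard normal density.

For $k\ge1$, choose a smooth even function $\psi_k$ supported in $\{k<|e|<k+1\}$ such that
$$|\psi_k|\le\tfrac12,\qquad\int\psi_k\varphi=0,\qquad c_k:=\int e^2\psi_k(e)\varphi(e)\,de>0.$$
A negative bump in $|e|$ followed by a suitably scaled positive one will do. Note that $\sum_kc_k\le1/2$. For smooth functions $\chi_k:[0,1]\to[0,1]$ to be chosen, set
$$f_{X,\varepsilon}(x,e)=\varphi(e)\Big\{1-\sum_{j\ge1}\chi_j(x)\psi_j(e)\Big\}.$$
The sum is locally finite, so this is an infinitely differentiable density between $\varphi/2$ and $3\varphi/2$. Under it, $X$ is uniform, $E(\varepsilon\mid X)=0$, every conditional moment is bounded, and $s=1-\sum_jc_j\chi_j\ge1/2$. Thus the printed assumptions hold.

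Let $P_k$ and $s_k$ refer to the model that keeps only the terms with $j<k$. Put $\Lambda_n(x)=\{nh/\lambda(K)\}^{1/2}|\hat m(x,\pi)|$, so that the supremum in (4) is $\sup_x\Lambda_n(x)/s^{1/2}(x)$.

We choose $n_k$ and $\chi_k$ inductively, starting from $n_0=0$. Since $s_k$ is smooth, Theorem 2 gives $\sup_x\Lambda_n/s_k^{1/2}=b_h+o_p(1)$ under $P_k$. As $b_h\to\infty$, there are $n_k>n_{k-1}$ and a finite set $D_k\subset[a_0,b_0]$ such that, for $n=n_k$,
$$P_k\Big[\max_{x\in D_k}\frac{\Lambda_n(x)}{\{(1-c_k)s_k(x)\}^{1/2}}>b_h+1\Big]>1-\frac1k.$$
A finite set suffices because the ratio is lower semicontinuous in $x$, so its supremum equals its supremum over the rationals. Now choose $\chi_k$ equal to $1$ on $D_k$, with $\int\chi_k\le2^{-k}/n_k$.

In the final model, $s\le s_k-c_k\le(1-c_k)s_k$ on $D_k$. The total variation distance between samples of size $n_k$ from this model and from $P_k$ is at most
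$$n_k\sum_{j\ge k}\int\chi_j\le2^{1-k}.$$
Hence, for $n=n_k$, the supremum in (4) exceeds $b_h+1$ with probability at least $1-1/k-2^{1-k}$. Since $a_h\to\infty$, the probability in (4) tends to zero along $(n_k)$ for every $t$. ∎
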